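# How Large Can the Initial Step-size Be? An Equal-Area Rule for Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with the exponential step-size schedule $\eta_t=\eta_0T^{-t/T}$ has one free parameter, the initial step-size $\eta_0$. Existing guarantees take $\eta_0$ so small that the iteration is stable throughout the run. We determine how large $\eta_0$ can actually be. The answer is an equal-area rule: the logarithmic growth rate of constant step-size TD(0), integrated against $d\eta/\eta$, must stay negative. The resulting threshold always lies strictly beyond the constant step-size stability limit. Below it, the mean-squared error of the last iterate is $(\mathcal V+o(1))\ln T/T$, with an explicit $\mathcal V$ that does not depend on $\eta_0$. Once the integral turns positive, the error of a nondegenerate problem grows like $\exp(cT/\ln T)$, and we identify $c$. We also find the sharp range of the ratio between the threshold and the stability limit. It is $(2,\chi/2]$ for mean-path updates, $(1,\chi/2]$ for i.i.d. sampling, and $(1,\infty)$ for Markovian sampling. Here $\chi=12.5951\ldots$ is the positive zero of the real part of the dilogarithm.

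## 1 Introduction

TD learning (Sutton, 1988) is the basic method for evaluating a policy in reinforcement learning. With linear function approximation it converges under on-policy sampling (Tsitsiklis and Van Roy, 1997), but its finite-time guarantees often need step-sizes that depend on unknown properties of the problem (Bhandari et al., 2018). One remedy is iterate averaging (Lakshminarayanan and Szepesvári, 2018; Samsonov et al., 2024; Kobeissi and Berthier, 2026; Lee and Orabona, 2026).

Li et al. (2026) instead use the exponential schedule of Li et al. (2021) and obtain last-iterate guarantees. Under i.i.d. sampling they set $\eta_0=(1-\gamma)/8$, where $\gamma$ is the discount factor. Under Markovian sampling their $\eta_0$ vanishes as the horizon $T$ grows. Since the schedule sweeps through every scale below $\eta_0$, one may hope that an overly large $\eta_0$ is harmless. We therefore ask: *for exactly which initial step-sizes does the last iterate converge?*

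For a polynomially decaying schedule, an oversized start causes a transient whose length does not depend on $T$ (Moulines and Bach, 2011). The exponential schedule spends order $T/\ln T$ iterations at each scale, and the sum of all its remaining step-sizes is of that same order. Growth and recovery therefore compete on equal terms, however large $T$ is.

Two earlier results are closest to this question. Hu and Syed (2019) characterize the mean-square stability of *constant* step-size TD by a spectral radius. We call the resulting limit $\eta_{\rm const}$. Vaswani et al. (2022) study exponential step-sizes for stochastic gradient descent with an underestimated smoothness constant. Their bound contains the largest suboptimality reached during the run, and they show that the iterates can grow exponentially. This does not decide whether the last iterate recovers.

**Contribution 1.** For mean-path TD(0), we express the error exponent through the dilogarithm (Section 3). For reversible chains, the classical condition $\eta\|A\|<2$ on the mean TD matrix $A$ becomes $\eta_0\|A\|<12.5951\ldots$

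**Contribution 2.** For i.i.d. and Markovian sampling, we prove an equal-area rule that defines a threshold $\eta_{\exp}>\eta_{\rm const}$. We obtain the exact leading term of the error in the convergent phase and its exact exponent in the divergent phase (Section 4).

**Contribution 3.** We prove that $\eta_{\exp}\le(\chi/2)\,\eta_{\rm const}$ for every i.i.d. problem in every dimension, with a sharp constant (Section 4.1). Under Markovian sampling no constant suffices (Section 4.2).

| Sampling | Standard TD(0) step-size in Li et al. (2026) | Range of $\eta_{\exp}/\eta_{\rm const}$ (**ours**) | Largest $\eta_0$ valid for all problems (**ours**) |
|---|---|---|---|
| Mean-path | $(1-\gamma)/8$, constant | $(2,\ 6.2975\ldots]$ | $4$, over all $\gamma$ |
| i.i.d. | $\eta_0=(1-\gamma)/8$ | $(1,\ 6.2975\ldots]$ | $2/(1+\gamma)$ |
| Markovian | $\eta_0\asymp(1-\gamma)\omega/\ln^2T$ | $(1,\infty)$ | not determined here |

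*Table 1: Comparison with prior step-size conditions. Here $\omega$ is the smallest eigenvalue of the feature covariance. All endpoints in the third column are sharp.*

Section 2 fixes the notation. All proofs are in the appendix.

## 2 Problem Formulation

**Markov reward process.** A fixed policy induces a transition matrix $P_\pi$ on a finite state space, and $\gamma\in[0,1)$. At time $t$ we observe a transition $(s_t,s_t')$ and a reward $r_t\in[0,1]$. Given all transitions, the rewards are independent, and the law of $r_t$ depends only on $(s_t,s_t')$. Deterministic rewards are a special case.

**Assumption 1.** $P_\pi$ is irreducible and aperiodic, with stationary distribution $\mu_\pi$.

**Assumption 2.** The features $\phi(s)$ span $\mathbb R^d$ and satisfy $\|\phi(s)\|\le1$.

Under *i.i.d. sampling* the transitions are independent with $s_t\sim\mu_\pi$. Under *Markovian sampling* $s_{t+1}=s_t'$, and $s_1$ is arbitrary.

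**Linear TD(0).** Let $\psi_t=\phi(s_t)-\gamma\phi(s_t')$ and $A_t=\phi(s_t)\psi_t^\top$, so that $\|A_t\|\le1+\gamma$. From a deterministic $w_1$, the update is
$$w_{t+1}=w_t+\eta_tg_t(w_t),\qquad g_t(w)=r_t\phi(s_t)-A_tw .$$
Let $A$ and $g$ be the stationary means of $A_t$ and $g_t$, and let $w^*$ solve $g(w^*)=0$. The *mean-path* update uses $g$ in place of $g_t$. With $e_t=w_t-w^*$ and $\xi_t=g_t(w^*)$, the sampled update reads
$$e_{t+1}=(I-\eta_tA_t)e_t+\eta_t\xi_t.\tag{1}$$

Let $\omega$ be the smallest eigenvalue of $\mathbb E_{\mu_\pi}[\phi\phi^\top]$ and put $a=(1-\gamma)\omega$. At stationarity,
$$\langle v,Av\rangle\ge a\|v\|^2,\qquad \mathbb E\langle\psi_t,v\rangle^2\le(1+\gamma)\langle v,Av\rangle .\tag{2}$$
To see this, let $p=\mathbb E\langle\phi(s_t),v\rangle^2$ and $q=\mathbb E[\langle\phi(s_t),v\rangle\langle\phi(s_t'),v\rangle]$, so that $|q|\le p$. Then $\langle v,Av\rangle=p-\gamma q$, and the two sides of the second inequality differ by $\gamma(1-\gamma)(p+q)\ge0$.

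**Exponential step-size schedule.** We write
$$\eta_t=\eta_0T^{-t/T}=\eta_0e^{-t/N},\qquad N=T/\ln T .$$
The problem, $\eta_0$ and $w_1$ are fixed as $T\to\infty$. A limit holds *for almost all horizons* if it holds along a set of $T$ of natural density one. Lower bounds need this qualification because a factor $I-\eta_tA_t$ can be singular by coincidence.

## 3 Large initial step-sizes with mean-path updates

The mean-path error is $e_{T+1}=p_T(A)e_1$, where $p_T(z)=\prod_{t=1}^T(1-\eta_tz)$. It is classical that such products are governed by the dilogarithm (see Zagier, 2007). For $z\in\mathbb C$, define
$$R(z)=\operatorname{Re}\operatorname{Li}_2(z)=-\int_0^1\ln|1-uz|\,\frac{du}{u}.$$
For real arguments, $R(x)=\sum_{n\ge1}x^n/n^2$ on $[0,1]$, and $R(x)=\pi^2/3-\tfrac12\ln^2x-R(1/x)$ for $x\ge1$.

If $\operatorname{Re}z>0$, then $u\mapsto R(uz)$ increases until $u=2\operatorname{Re}z/|z|^2$ and then decreases to $-\infty$. Let $u(z)$ be its unique positive zero. For real $z$ we have $u(z)=\chi/z$, where $\chi=12.59517\ldots$ (Morris, 1979). Taking minima over the eigenvalues of $A$, the mean-path thresholds are
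$$\eta_{\rm const}=\min_z\frac{2\operatorname{Re}z}{|z|^2},\qquad\eta_{\exp}=\min_zu(z).$$

**Theorem 3.1.** *For mean-path TD(0):*

1. *$\|p_T(A)\|\le\exp\big(-N\min_zR(\eta_0z)+o(N)\big)$, with equality for almost all horizons. The last iterate therefore converges from every $w_1$ if $\eta_0<\eta_{\exp}$, and fails to do so if $\eta_0>\eta_{\exp}$.*
2. *$2<\eta_{\exp}/\eta_{\rm const}\le\chi/2$, and both constants are sharp. For reversible chains, $\eta_{\exp}=\chi/\|A\|$.*
3. *$\eta_{\exp}>8/(1+\gamma)$. The infimum of $\eta_{\exp}$ over all problems and discount factors is $4$.*

Schedules designed to contain unstable steps are known to converge, and even to accelerate (Agarwal et al., 2021; Altschuler and Parrilo, 2025). Here the tolerance comes from an ordinary monotone schedule. It relies on each eigendirection recovering from its own growth. Sampling mixes the directions, and we show next that this changes the rule.

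## 4 An equal-area rule for sampled updates

To treat both sampling regimes together, define the *context* $c_t$ to be $s_t$ under Markovian sampling and a constant under i.i.d. sampling. Given $c_t$, the samples from time $t$ onward are independent of the earlier ones.

Let $K_t(\eta)=I-\eta A_t$. On families $X=(X(c))_c$ of symmetric matrices, define
$$(\mathcal L_\eta X)(c)=\mathbb E\big[K_t(\eta)^\top X(c_{t+1})K_t(\eta)\mid c_t=c\big].$$
Let $\Lambda(\eta)$ be the spectral radius of $\mathcal L_\eta$. It is continuous in $\eta$. Since $\mathcal L_\eta$ preserves positive semidefiniteness, the norm of $\mathcal L_\eta^n$ is comparable to that of $\mathcal L_\eta^nI$, so
$$\Lambda(\eta)=\lim_nb_n(\eta)^{1/n},\qquad b_n(\eta)=\max_c\mathbb E\big[\|K_n(\eta)\cdots K_1(\eta)\|^2\mid c_1=c\big].\tag{3}$$
Thus a constant step-size $\eta$ is mean-square stable exactly when $\Lambda(\eta)<1$, as in Hu and Syed (2019). We define
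$$F(u)=\int_0^u\ln\Lambda(\eta)\,\frac{d\eta}{\eta},$$
$$\eta_{\rm const}=\inf\{\eta>0:\Lambda(\eta)\ge1\},\qquad\eta_{\exp}=\inf\{u>0:F(u)\ge0\}.$$
In a plot of $\ln\Lambda$ against $\ln\eta$, the threshold $\eta_{\exp}$ is the first point at which the area above the axis equals the area below it.

**Lemma 4.1.** *$F$ is finite and continuous, and $0<\eta_{\rm const}<\eta_{\exp}<\infty$.*

Our lower bounds use two nondegeneracy conditions. Call a family of subspaces $(U_c)$ *invariant* at $\eta$ if $K_t(\eta)U_{c_t}\subseteq U_{c_{t+1}}$ for every possible transition.

- The problem is *coupled* if, for all but finitely many $\eta>0$, the only invariant families are $U_c\equiv\{0\}$ and $U_c\equiv\mathbb R^d$.
- The problem is *noisy* if some possible transition with $\phi(s)\ne0$ has a reward of positive variance.

**Lemma 4.2.** *The problem is coupled if $d=1$. It is also coupled if $\gamma>0$ and every state has $P_\pi(s,s)>0$ and $\phi(s)\ne0$.*

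The next lemma is the main estimate. Write $\Pi_{t:t'}=K_{t'}(\eta_{t'})\cdots K_t(\eta_t)$, with empty products equal to $I$.

**Lemma 4.3.** *Uniformly over $1\le t\le t'\le T$ and contexts $c$,*
$$\mathbb E\big[\|\Pi_{t:t'}\|^2\mid c_t=c\big]\le\exp\big(N[F(\eta_t)-F(\eta_{t'})]+o(N)\big).$$
*If the problem is coupled, then for almost all horizons, and uniformly also over unit vectors $v$,*
$$\mathbb E\big[\|\Pi_{t:t'}v\|^2\mid c_t=c\big]\ge\exp\big(N[F(\eta_t)-F(\eta_{t'})]-o(N)\big).$$

Noise that enters at step-size $u$ therefore reaches the last iterate multiplied by about $e^{NF(u)}$ in mean square. If $F$ is negative up to $\eta_0$, only the noise from the smallest step-sizes survives. To describe it, let
$$\Gamma=\lim_n\frac1n\operatorname{Cov}\Big(\sum_{t\le n}\xi_t\Big),\qquad\mathcal V=\int_0^\infty s\,\operatorname{tr}\big(e^{-sA}\Gamma e^{-sA^\top}\big)\,ds .$$

**Theorem 4.4.** *Consider standard TD(0) with exponential step-sizes, under i.i.d. or Markovian sampling.*

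1. *If $\eta_0<\eta_{\exp}$, then*
$$\mathbb E\|w_{T+1}-w^*\|^2=(\mathcal V+o(1))\frac{\ln T}{T}.$$
2. *If the problem is coupled and noisy and $F_{\max}:=\max_{0\le u\le\eta_0}F(u)>0$, then for almost all horizons,*
$$\mathbb E\|w_{T+1}-w^*\|^2=\exp\Big((F_{\max}+o(1))\frac{T}{\ln T}\Big).$$
3. *If the problem is coupled, then two runs on the same data from $w_1\ne w_1'$ satisfy, for almost all horizons,*
$$\mathbb E\|w_{T+1}-w'_{T+1}\|^2=\exp\Big((F(\eta_0)+o(1))\frac{T}{\ln T}\Big).$$

Part 1 needs only Assumptions 1 and 2. Part 3 also covers deterministic rewards: when $F(\eta_0)>0$, the error is unbounded in $T$ for all but at most one initial point.

By (2), $\mathcal V\le\operatorname{tr}\Gamma/(4(1-\gamma)^2\omega^2)$. Under i.i.d. sampling $\operatorname{tr}\Gamma=\mathbb E\|\xi_t\|^2$. If the chain is within $m\rho^t$ of stationarity in total variation after $t$ steps, summing autocovariances gives $\operatorname{tr}\Gamma\le(1+4m/(1-\rho))\sup\|\xi_t\|^2$.

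Li et al. (2026) prove bounds of order $\ln^2T/T$ under i.i.d. sampling and $\ln^4T/T$ under Markovian sampling, the latter with a constant exponential in the mixing parameters. Part 1 shows that the true order is $\ln T/T$ whenever $\Gamma\neq0$, matching the bound of Ge et al. (2019) for step decay in least squares. Those earlier bounds are nonasymptotic, whereas Theorem 4.4 is a limit statement.

### 4.1 I.i.d. sampling

We now compare the two thresholds. The matrices $A_t$ need not commute, and $\Lambda$ has no closed form in general. We use three properties that hold for any bounded random matrix $B$. For $x\in\mathbb R$, let $f_B(x)\ge0$ be the square root of the spectral radius of
$$X\mapsto\mathbb E[(xI-B)^\top X(xI-B)].$$
Under i.i.d. sampling, $\Lambda(\eta)=\eta^2f_{A_t}(1/\eta)^2$.

**Lemma 4.5.**

1. *$f_B$ is $1$-Lipschitz.*
2. *$f_B(x)\ge|x-z|$ for every eigenvalue $z$ of $\mathbb EB$. In particular, $f_B(x)+f_B(x')\ge|x-x'|$.*
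3. *The function $G_B(\ell)=e^{\ell}\big(f_B(e^{-\ell})^2-e^{-2\ell}\big)$ is convex on $\mathbb R$.*

The last property says that $(\Lambda(\eta)-1)/\eta$ is convex in $\ln\eta$. It rules out strong contraction below the stability limit followed by only weak growth above it.

**Theorem 4.6.** *Under i.i.d. sampling, $F$ decreases strictly on $(0,\eta_{\rm const})$ and increases strictly afterwards. Moreover,*
$$1<\frac{\eta_{\exp}}{\eta_{\rm const}}\le\frac\chi2=6.2975\ldots,$$
*and both constants are sharp.*

For a coupled and noisy i.i.d. problem, Theorem 4.4 therefore classifies every $\eta_0\ne\eta_{\exp}$. The initialization is forgotten fastest when the schedule starts exactly at the stability limit.

**Corollary 4.7.** *Fix $\gamma\in(0,1)$. The last iterate converges in mean square on every i.i.d. problem if and only if $\eta_0\le2/(1+\gamma)$. At $\eta_0=2/(1+\gamma)$ we have $F(\eta_0)\le-2(1-\gamma)\omega/(1+\gamma)$.*

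This forgetting exponent is $16/(1-\gamma^2)$ times the one in Li et al. (2026). Problem-independent constant step-sizes for i.i.d. TD(0) go back to Lakshminarayanan and Szepesvári (2018). The example proving necessity has two states, and its mean-path threshold tends to $\chi/(1+\gamma)$. Sampling can thus remove the entire tolerance found in Section 3.

### 4.2 Markovian sampling

The proof of Lemma 4.5 uses independence. The next result shows that the conclusion of Theorem 4.6 fails without it.

**Theorem 4.8.** *For every $\gamma\in[0,1)$ there is a sequence of three-state problems with $d=1$ for which, under Markovian sampling, $\eta_{\rm const}\to1+\sqrt2$ and $\eta_{\exp}\to\infty$.*

In these problems, slow mixing makes the contraction rate nearly constant over many scales of $\eta$. The schedule spends equal time at each scale, and the accumulated contraction offsets an arbitrarily large initial step-size.

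**Technical novelty.** An integral balance between growth and decay is familiar from delayed bifurcations in slow–fast systems (see Berglund and Gentz, 2006). Our small step-size analysis uses the standard Poisson-equation method (Benveniste et al., 1990), and Lemma 4.5(3) is a convexity statement of the type introduced by Kingman (1961). The new steps are the two-sided estimate of Lemma 4.3 for TD products, including their passage through singular step-sizes, and the extremal argument for Theorem 4.6. That argument applies convexity to both $B$ and $2I-B$, which reduces a question about arbitrary random matrices to two scalar inequalities.

## 5 Conclusion

The initial step-size of the exponential schedule does not affect the leading error until it reaches an equal-area threshold. For nondegenerate problems with positive accumulated area, more data makes the mean-squared error worse. Independent sampling tolerates exceeding the stability limit by a factor of at most $6.2975\ldots$, while Markovian sampling can tolerate any factor.

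The results are asymptotic and assume exact arithmetic. Between the two thresholds the intermediate iterates can be exponentially large, so this range describes a tolerance and is not a tuning recommendation. We leave open the behavior when $F$ reaches zero without becoming positive, and the threshold for convergence in probability.

# Appendix

Constants $C$ do not depend on $t$ or $T$. We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1): a linear map on a finite-dimensional space that preserves a closed, convex, pointed cone with nonempty interior has its spectral radius as an eigenvalue, with an eigenvector in the cone.

## A Proof for mean-path updates

**Proof of Theorem 3.1, part 1.** Fix a small $\varepsilon>0$. Cauchy's formula on circles of radius $\varepsilon$ around the eigenvalues of $A$ gives
$$\|p_T(A)\|\le C_\varepsilon\max_z\prod_{t=1}^T\big(|1-\eta_tz|+\varepsilon\eta_t\big).$$
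The function $\eta^{-1}\ln(|1-\eta z|+\varepsilon\eta)$ is bounded and continuous on $(0,\eta_0]$. Also $\eta_t/N=(1+o(1))(\eta_t-\eta_{t+1})$ and $\eta_T\to0$. Hence $N^{-1}$ times the logarithm of the product tends to the integral of this function over $(0,\eta_0]$. As $\varepsilon\downarrow0$, the integral decreases to $-R(\eta_0z)$.

Conversely, $\|p_T(A)\|\ge|p_T(z)|$ for each eigenvalue $z$. For non-real $z$, the same Riemann sum with $\varepsilon=0$ converges to $-R(\eta_0z)$. For real $z$ it does so for almost all horizons, because Lemma E.1 controls the terms near the singularity $\eta=1/z$.

**Parts 2 and 3.** The inequality $\ln x\le x-1$, which is strict for $x\neq1$, gives
$$-2R(uz)<-2u\operatorname{Re}z+u^2|z|^2/2 .$$
Hence $u(z)>4\operatorname{Re}z/|z|^2$, and $\eta_{\exp}>2\eta_{\rm const}$.

For the upper bound, take an eigenvalue $z$ attaining $\eta_{\rm const}$. Apply Proposition C.1 to the deterministic $2\times2$ matrix of multiplication by $\eta_{\rm const}z$ on $\mathbb C\cong\mathbb R^2$. This gives $R(\tfrac\chi2\eta_{\rm const}z)\le0$, so $u(z)\le\tfrac\chi2\eta_{\rm const}$. For a reversible chain $A$ is symmetric, so $\eta_{\exp}=\chi/\|A\|$ and equality holds.

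A real eigenvalue has $u(z)=\chi/z>8/(1+\gamma)$. For a non-real eigenvalue, let the columns of $O\in\mathbb R^{d\times2}$ be an orthonormal basis of a corresponding real invariant plane. The matrix $O^\top AO=\mathbb E[(O^\top\phi(s_t))(O^\top\psi_t)^\top]$ has eigenvalues $z,\bar z$, so its nuclear norm is at least $2|z|$. By (2),
$$4|z|^2\le\mathbb E\|O^\top\psi_t\|^2\le(1+\gamma)\operatorname{tr}(O^\top AO)=2(1+\gamma)\operatorname{Re}z .$$
Therefore $u(z)>4\operatorname{Re}z/|z|^2\ge8/(1+\gamma)$.

For sharpness, take a cycle of $n\ge3$ states that advances with probability $\gamma$ and otherwise stays. Let $\phi(j)=(\cos j\vartheta,\sin j\vartheta)$ with $\vartheta=2\pi/n$. As $\gamma\to1$, the eigenvalues tend to $z=\tfrac12(1-e^{\pm i\vartheta})$, so $\eta_{\rm const}\to2$. For fixed $u>4$,
$$R(uz)=\frac{u\vartheta^2}{4}\Big(1-\frac u4\Big)+O(\vartheta^3),$$
which is negative for large $n$. Thus $\eta_{\exp}<u$ for large $n$ and $\gamma$ close enough to $1$. ∎

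## B Proofs for the equal-area rule

For $\eta\le1/4$, the singular values of $K_t(\eta)$ lie in $[e^{-4\eta},e^{4\eta}]$. Since $A_t$ has rank at most one, for every $\eta>0$,
$$\det K_t(\eta)=1-\eta\operatorname{tr}A_t,\qquad\sigma_{\min}(K_t(\eta))\ge\frac{|1-\eta\operatorname{tr}A_t|}{(1+2\eta)^{d-1}}.\tag{4}$$

### B.1 Small step-sizes

**Lemma B.1.** *For all sufficiently small $\delta\in(0,\eta_0)$, we have $\Lambda<1$ on $(0,\delta]$. Moreover, if $t_0$ is the first time with $\eta_{t_0}\le\delta$, then recursion (1) started from $e_{t_0}=0$ satisfies $N\,\mathbb E\|e_{T+1}\|^2\to\mathcal V$.*

**Proof.** By geometric mixing, the sums
$$\hat\xi(c)=\sum_{k\ge0}\mathbb E[\xi_{t+k}\mid c_t=c],\qquad\hat A(c)=\sum_{k\ge0}\mathbb E[A_{t+k}-A\mid c_t=c]$$
converge. They define bounded martingale differences
$$\zeta_t=\xi_t+\hat\xi(c_{t+1})-\hat\xi(c_t),\qquad Z_t=A_t-A+\hat A(c_{t+1})-\hat A(c_t).$$
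The partial sums of $\zeta_t$ and $\xi_t$ differ by a bounded amount, and the law of $c_t$ converges. Hence $\mathbb E[\zeta_t\zeta_t^\top]\to\Gamma$.

Put $h_t(e)=\hat\xi(c_t)-\hat A(c_t)e$ and $y_t=e_t+\eta_th_t(e_t)$. Substitution in (1) gives
$$y_{t+1}=(I-\eta_tA)y_t+\eta_t(\zeta_t-Z_te_t)+\Delta_t,\tag{5}$$
$$\Delta_t=\eta_t^2Ah_t(e_t)+\eta_{t+1}h_{t+1}(e_{t+1})-\eta_th_{t+1}(e_t).$$
Let $\kappa_t=\eta_t+2/(aN)$. For small $\delta$ we have $\|e_t\|\le2\|y_t\|+C\eta_t$. Since $0\le\eta_t-\eta_{t+1}\le\eta_t/N$, we also have $\|\Delta_t\|\le C\eta_t\kappa_t(1+\|y_t\|)$. These constants do not depend on $\delta$.

Write $Y_t=\mathbb E\|y_t\|^2$. By (2), (5) and the martingale property, for small $\delta$ and large $N$,
$$Y_{t+1}\le(1-2a\eta_t)Y_t+C\eta_t\kappa_t(1+Y_t)\le(1-a\eta_t)Y_t+C\eta_t\kappa_t .$$
Since $\kappa_{t+1}\ge(1-a\eta_t/2)\kappa_t$, induction gives $Y_t\le C\kappa_t$. The same bound follows for $\mathbb E\|e_t\|^2$.

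With a constant step-size $\eta\le\delta$ and $\xi_t$ replaced by $0$, this computation has no additive terms. It gives $Y_{t+1}\le(1-a\eta)Y_t$ from any start, so $\Lambda(\eta)<1$.

It remains to unroll (5). Let $S_t=\sum_{j=t+1}^T\eta_j$ and $H_t=\prod_{j=t+1}^T(I-\eta_jA)$. For $\delta\le a/4$, (2) gives $\|H_t\|\le e^{-aS_t/2}$. Summing the geometric series yields
$$\eta_t=(e^{1/N}-1)S_t+\eta_0/T,\qquad\text{so}\qquad\kappa_t\le C(1+S_t)/N.\tag{6}$$
Comparison with an integral gives $\sum_{t\ge t_0}\eta_t(1+S_t)^2e^{-aS_t/2}\le C$. The contributions to $y_{T+1}$ other than that of $\zeta_t$ are then negligible:

- The contribution of $y_{t_0}$ is exponentially small in $N$.
- The terms $\Delta_t$ have total $L^2$ norm at most $C\sum_t\eta_t\kappa_te^{-aS_t/2}=O(1/N)$.
- The terms $\eta_tZ_te_t$ are orthogonal, with total squared $L^2$ norm at most $C\sum_t\eta_t\kappa_t^2e^{-aS_t}=O(1/N^2)$.

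Also $\|y_{T+1}-e_{T+1}\|_{L^2}=O(1/T)$. Consequently,
$$N\,\mathbb E\|e_{T+1}\|^2=\sum_{t\ge t_0}\eta_t\,(N\eta_t)\operatorname{tr}\big(H_t\,\mathbb E[\zeta_t\zeta_t^\top]\,H_t^\top\big)+o(1).$$
Fix $S$. Uniformly over indices with $S_t\le S$, (6) gives $N\eta_t=S_t+o(1)$. For these indices we also have $t\to\infty$ and $H_t=e^{-S_tA}+o(1)$. They therefore form a Riemann sum for the integral defining $\mathcal V$, restricted to $[0,S]$. The other indices contribute at most $C\int_S^\infty(1+s)e^{-as}ds$. Let $S\to\infty$. ∎

**Proof of Lemma 4.1.** For $\eta\le1/4$ we have $|\ln\Lambda(\eta)|\le8\eta$. Apply $\|M\|^d\ge|\det M|$ and Jensen's inequality to (3), with a stationary start. By (4),
$$\ln\Lambda(\eta)\ge\frac2d\,\mathbb E\ln|1-\eta\operatorname{tr}A_t| .$$
The right side is locally integrable, so $F$ is finite and continuous. It tends to infinity with $\eta$, since $\mathbb E\operatorname{tr}A_t>0$. Both thresholds are therefore finite. Lemma B.1 gives $\eta_{\rm const}>0$. Finally, $F<0$ on $(0,\eta_{\rm const}]$, so $\eta_{\exp}>\eta_{\rm const}$ by continuity. ∎

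### B.2 Coupling

**Proof of Lemma 4.2.** An invariant family for i.i.d. sampling is a constant invariant family for Markovian sampling, so it suffices to treat the latter. Discard the finitely many $\eta$ at which the matrix $K$ of some transition is singular. By irreducibility of the chain, all $U_s$ then have the same dimension, and $KU_s=U_{s'}$ along every transition. This settles $d=1$.

For the second claim, write $\phi,\phi'$ for the features of a transition and $k=\langle\phi,\phi'\rangle$. Discard also those $\eta$ for which some transition satisfies
$$1+\eta\gamma k=0\qquad\text{or}\qquad k(1+\eta\gamma k)=\eta\gamma\|\phi\|^2\|\phi'\|^2.\tag{7}$$
Neither equation holds identically in $\eta$, so finitely many values are discarded.

The self-loop at $s$ has $K=I-\eta(1-\gamma)\phi(s)\phi(s)^\top$. Hence either $\phi(s)\in U_s$ or $\phi(s)\perp U_s$.

If $\phi(s)\in U_s$ for every $s$, then $KU_s\subseteq U_s$ along every transition. The family is constant and contains all features, so it equals $\mathbb R^d$.

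Otherwise, take $s$ with $\phi\perp U_s$ and any successor $s'$. For $v\in U_s$ we have $Kv=v+\eta\gamma\langle\phi',v\rangle\phi$, and so
$$\langle\phi,Kv\rangle=\eta\gamma\langle\phi',v\rangle\|\phi\|^2,\qquad\langle\phi',Kv\rangle=(1+\eta\gamma k)\langle\phi',v\rangle .$$
If $\phi'=Kv$ for some $v\in U_s$, these identities give the second equation in (7). Thus $\phi'\notin U_{s'}$, and so $\phi'\perp U_{s'}$. The second identity now gives $\phi'\perp U_s$, so $U_{s'}=U_s$. Repeating along the chain, the family is constant and orthogonal to all features, so it equals $\{0\}$. ∎

### B.3 Products and the main theorem

**Proof of Lemma 4.3.** Fix small $\delta,\varepsilon>0$. The step-sizes below $\delta$ sum to at most $\delta(N+1)$, so together they change squared norms by a factor within $e^{\pm8\delta(N+1)}$. Their part of the integral defining $F$ is at most $8\delta$ in absolute value.

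*Upper bound.* The sequence $b_n(\eta)$ in (3) is submultiplicative. Along powers of two, the continuous functions $b_n^{1/n}$ therefore decrease to the continuous function $\Lambda$. By Dini's theorem, some $n$ satisfies $b_n^{1/n}\le\Lambda+\varepsilon$ on $[\delta,\eta_0]$.

Split the times in $[t,t']$ with step-size at least $\delta$ into blocks of length $n$. An incomplete block costs a constant factor. Within a block the step-sizes differ by $O(n/N)$. By uniform continuity, for large $T$, the product over a block starting at step-size $\eta$ has conditional mean squared norm at most $(\Lambda(\eta)+2\varepsilon)^n$.

Multiply these bounds by successive conditioning. The logarithm of the result is $N$ times a Riemann sum, of mesh $n/N$ in $\ln\eta$, for $\int\ln(\Lambda+2\varepsilon)\,d\eta/\eta$ over the step-sizes traversed. As $\varepsilon\downarrow0$, the integrand converges to $\ln\Lambda$ in $L^1([\delta,\eta_0])$, so the error is uniform in the endpoints. Let $T\to\infty$, then $\varepsilon\to0$, then $\delta\to0$.

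*Lower bound.* Let $\mathcal E$ be the finite set of $\eta>0$ at which some $K_t(\eta)$ is singular or a nontrivial invariant family exists. For $\eta\notin\mathcal E$ we have $\Lambda(\eta)>0$, and there is a nonzero positive semidefinite family $X$ with $\mathcal L_\eta X=\Lambda(\eta)X$. The kernels of the matrices $X(c)$ form an invariant family. They are not all $\mathbb R^d$, so every $X(c)$ is positive definite. By continuity,
$$\mathcal L_{\eta'}X\succeq e^{-\varepsilon}\Lambda(\eta')X\quad\text{for all }\eta'\text{ near }\eta.\tag{8}$$

Remove from $[\delta,\eta_0]$ the sets $\{|\ln(\eta/b)|<\delta\}$ for $b\in\mathcal E$. By compactness, the rest splits into finitely many intervals, on each of which (8) holds with a single $X$. The schedule is monotone, so it visits each interval during one stretch of time.

Let $v_j=\Pi_{t:j-1}v$. During a stretch, step $j$ multiplies $\mathbb E[v_j^\top X(c_j)v_j\mid c_t=c]$ by at least $e^{-\varepsilon}\Lambda(\eta_j)$. Converting to and from Euclidean norms costs one constant factor per stretch. The sums of $\ln\Lambda(\eta_j)$ are again Riemann sums, and there are at most $N\ln(\eta_0/\delta)+1$ such steps.

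Near $b\in\mathcal E$, (4) gives $\sigma_{\min}(K_t(\eta))\ge|\ln(\eta/b)|/C$, with $C$ independent of $\delta$. By Lemma E.1, for almost all horizons, the steps in the removed sets multiply squared norms by at least $\exp(-CN\delta\ln(e/\delta)-C\ln T)$. The integral of $|\ln\Lambda|\,d\eta/\eta$ over those sets vanishes as $\delta\to0$. Take limits in the same order as before. ∎

**Proof of Theorem 4.4.** Unrolling (1) gives
$$e_{T+1}=\Pi_{1:T}e_1+\sum_{t=1}^T\eta_t\Pi_{t+1:T}\,\xi_t.\tag{9}$$

For part 1, take $\delta$ and $t_0$ from Lemma B.1. Since $\eta_0<\eta_{\exp}$, the maximum of $F$ on $[\delta/2,\eta_0]$ is negative. By Lemma 4.3 and boundedness of $\xi_t$, the initial term and the terms with $t<t_0$ have total $L^2$ norm $O(Te^{-\theta N})$ for some $\theta>0$. The remaining terms form the process in Lemma B.1.

For part 2, the upper bound follows from (9), Minkowski's inequality and Lemma 4.3. For the lower bound, choose a possible transition $(s,s')$ with $\phi(s)\ne0$ and reward variance $\sigma_r^2>0$. Given all transitions, $e_{T+1}$ is affine in the independent rewards, and the coefficient of $r_t$ is $\eta_t\Pi_{t+1:T}\phi(s_t)$. Hence, for every $t$,
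$$\mathbb E\|e_{T+1}\|^2\ge\sigma_r^2\eta_t^2\,\mathbb E\big[\mathbf 1\{(s_t,s_t')=(s,s')\}\,\|\Pi_{t+1:T}\phi(s)\|^2\big].$$
Let $u>0$ attain $F_{\max}$ and take $t=\lceil N\ln(\eta_0/u)+\sqrt N\rceil$. Then $\eta_t\to u$, and the probability of the transition tends to a positive limit. The lower bound of Lemma 4.3 completes part 2.

Part 3 is Lemma 4.3 applied to $w_{T+1}-w_{T+1}'=\Pi_{1:T}(w_1-w_1')$. ∎

## C Proofs for i.i.d. sampling

**Proof of Lemma 4.5.** Let $\mathcal T_x$ be the map defining $f_B(x)$, and write $\|v\|_X^2=v^\top Xv$. The number $f_B(x)$ is the infimum of those $r>0$ for which some $X\succ0$ satisfies
$$\mathbb E\|(xI-B)v\|_X^2\le r^2\|v\|_X^2\quad\text{for all }v.$$
Indeed, such an $X$ bounds the powers of $\mathcal T_x$. Conversely, for $r>f_B(x)$ one can take $X=\sum_{k\ge0}r^{-2k}\mathcal T_x^kI$. Part 1 now follows from Minkowski's inequality. Jensen's inequality gives $\|(xI-\mathbb EB)v\|_X\le r\|v\|_X$, which proves part 2.

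For part 3, let $\mathcal DX=-(\mathbb EB)^\top X-X\,\mathbb EB$ and $\mathcal MX=\mathbb E[B^\top XB]$. For $x=e^{-\ell}$,
$$\mathcal T_x=x^2\,\mathrm{Id}+x(\mathcal D+e^\ell\mathcal M).$$
The spectral radius of $\mathcal T_x$ is one of its eigenvalues. So $G_B(\ell)$ is the largest real part of an eigenvalue of $\mathcal D+e^\ell\mathcal M$.

Both $e^{s\mathcal D}$ and $\mathcal M$ preserve positive semidefiniteness. By the Dyson expansion, for $s>0$ the map $e^{s(\mathcal D+e^\ell\mathcal M)}$ is a power series in $e^\ell$ whose coefficients also preserve it. Therefore
$$G_B(\ell)=\lim_{s\to\infty}\frac1s\ln\operatorname{tr}\big(e^{s(\mathcal D+e^\ell\mathcal M)}I\big)=\lim_{s\to\infty}\frac1s\ln\sum_{j\ge0}\alpha_j(s)e^{j\ell},\qquad\alpha_j(s)\ge0 .$$
This is a pointwise limit of convex functions. ∎

**Proposition C.1.** *Let $B$ be a bounded random matrix, let $f=f_B$, and let $\Lambda(\eta)=\eta^2f(1/\eta)^2$. If $\Lambda<1$ on $(0,1)$ and $\Lambda(1)=1$, then*
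$$J:=\int_0^{\chi/2}\ln\Lambda(\eta)\,\frac{d\eta}\eta\ge0 .$$

**Proof.** We have $f(1)=1$ and $f_{2I-B}(2-x)=f(x)$. So the convex functions $G_B$ and $G_{2I-B}$ both vanish at $0$. With $y=2-x$,
$$f(x)^2=x^2+x\,G_B(-\ln x)=y^2+y\,G_{2I-B}(-\ln y)\qquad(0<x<2).$$
Let $\beta=G_B'(0+)$, which is positive because $G_B<0$ on $(-\infty,0)$. Comparing left derivatives at $x=1$ gives $G'_{2I-B}(0-)=4-\beta$. The two tangent lines yield
$$\Lambda(\eta)\ge1+\beta\eta\ln\eta\quad(\eta>0),\qquad f(2-y)^2\ge y^2-(4-\beta)\,y\ln y\quad(y>0).\tag{10}$$

*Case 1: $\beta\le2$.* By concavity, $\ln(1+\beta v)\ge\frac\beta2\ln(1+2v)$ for $v\ge-1/e$. Since $\ln(\chi/2)>1.84$, the first bound in (10) gives
$$J\ge\frac\beta2\int_{-\infty}^{1.84}\varphi(\ell)\,d\ell,\qquad\varphi(\ell)=\ln(1+2\ell e^\ell).$$
On $[0,\infty)$, the sign of $\varphi''$ is that of $2+\ell-2e^\ell\le0$. So the trapezoid rule is a lower bound:
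$$\int_0^{1.84}\varphi\ge0.46\,\big(2\varphi(0.92)+\varphi(1.84)\big)\ge0.46\,(2\cdot1.725+3.185)>3.05 .$$
On the negative axis, expanding the logarithm gives
$$-\int_{-\infty}^0\varphi=\sum_{n\ge1}\frac{2^n\,n!}{n^{n+2}} .$$
The ratio of consecutive terms is $2(n/(n+1))^{n+2}<2/e$. The sum is therefore at most
$$2+0.5+0.198+0.094+\frac{0.05}{1-2/e}<3 .$$
Thus $J>0$.

*Case 2: $\beta>2$.* Let $x_0=2/\chi=0.1587\ldots$ The second bound in (10), at $y=2-x_0$, gives $f(x_0)^2\ge y^2-2y\ln y>1.14$. Define $\theta$ by $2\theta=x_0+f(x_0)$. Then $\theta>0.6$. Also $\theta\le1$, because $f$ is $1$-Lipschitz and $f(1)=1$.

Lemma 4.5(1) gives the first three bounds below, and Lemma 4.5(2) with $x'=x_0$ gives the fourth:
$$f(x)\ge\begin{cases}2\theta-x,&x_0\le x\le\theta,\\ x,&\theta\le x\le1,\\ 2-x,&1\le x\le1+\theta,\\ x-2\theta,&x\ge1+\theta.\end{cases}$$
Now $J/2=\int_{x_0}^\infty\ln(f(x)/x)\,dx/x$, and $\int_{x_1}^{x_2}\ln|1-q/x|\,dx/x=R(q/x_2)-R(q/x_1)$. Integrating the four bounds gives
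$$\frac J2\ge W(\theta):=R\Big(\frac2{1+\theta}\Big)-R\Big(\frac{2\theta}{1+\theta}\Big)-R(\chi\theta).$$
For $0.6\le\theta<1$, differentiation gives
$$\theta W'(\theta)=\ln\frac{(1-\theta)(\chi\theta-1)}{1+\theta}.$$
This has the sign of $\chi\theta(1-\theta)-2$, which is decreasing on the interval. So the minimum of $W$ on $[0.6,1]$ is at an endpoint. We have $W(1)=-R(\chi)=0$. The formulas for $R$ in Section 3 give
$$W(0.6)=R(1.25)-R(0.75)-R(0.6\chi)>2.19-0.98-1.11>0 .$$
Thus $J\ge0$. ∎

**Proof of Theorem 4.6 and Corollary 4.7.** By Lemma 4.5(3), $(\Lambda(\eta)-1)/\eta$ is convex in $\ln\eta$. It is negative below $\eta_{\rm const}$ and zero there, so it is positive afterwards. This gives the shape of $F$.

Proposition C.1 with $B=\eta_{\rm const}A_t$ gives $F(\tfrac\chi2\eta_{\rm const})\ge0$, which is the upper bound on the ratio. It is attained for $d=1$ and $\phi\equiv1$, where $\Lambda(\eta)=(1-\eta(1-\gamma))^2$. The lower bound is Lemma 4.1.

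By (2), for $\eta\le2/(1+\gamma)$,
$$\mathbb E\|K_t(\eta)v\|^2\le\big(1-a\eta(2-(1+\gamma)\eta)\big)\|v\|^2 .$$
Hence $\eta_{\exp}>\eta_{\rm const}\ge2/(1+\gamma)$, and Theorem 4.4(1) gives sufficiency in the corollary. Integrating $\ln\Lambda(\eta)\le-a\eta(2-(1+\gamma)\eta)$ against $d\eta/\eta$ gives the stated bound on $F$.

Finally, take two states that switch with probability $1-\varepsilon$, with features $(\pm\sqrt{1-\varepsilon},\sqrt\varepsilon)$. This problem is coupled by Lemma 4.2, and
$$A=\operatorname{diag}\big((1-\varepsilon)(1+\gamma(1-2\varepsilon)),\ \varepsilon(1-\gamma)\big).$$
By Lemma 4.5(2), $\Lambda(\eta)\ge\max_z|1-\eta z|^2$ over these two eigenvalues. For every $u>2/(1+\gamma)$,
$$\liminf_{\varepsilon\to0}F(u)\ge2\int_{2/(1+\gamma)}^u\ln\big((1+\gamma)\eta-1\big)\frac{d\eta}\eta>0 .$$
Theorem 4.4(3) now gives necessity in the corollary. Both thresholds tend to $2/(1+\gamma)$, so the constant $1$ in Theorem 4.6 is sharp. ∎

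## D Proof for Markovian sampling

**Proof of Theorem 4.8.** Take states $0,1,2$ with features $0$, $1$ and $\varepsilon^{1/4}$, and the following transitions:

- State $0$ moves to each other state with probability $\varepsilon/2$, and otherwise stays.
- State $1$ moves to state $0$.
- State $2$ moves to state $0$ with probability $\varepsilon$, and otherwise stays.

The map $\mathcal L_\eta$ is the nonnegative matrix
$$\begin{pmatrix}1-\varepsilon&\varepsilon/2&\varepsilon/2\\(1-\eta)^2&0&0\\\varepsilon(1-\eta\sqrt\varepsilon)^2&0&L\end{pmatrix},\qquad L=(1-\varepsilon)\big(1-\eta(1-\gamma)\sqrt\varepsilon\big)^2 .$$
For $0<\eta<2$ it is entrywise at most the irreducible stochastic matrix $P_\pi$, with some entry strictly smaller. So $\Lambda<1$ on $(0,2)$.

Let $\eta$ range over a compact subset of $(0,\infty)$ and let $\varepsilon\to0$. Since $\Lambda\ge1-\varepsilon$, we have $\Lambda-L\ge\sqrt\varepsilon/C$. Eliminating the last two coordinates of the Perron eigenvector gives
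$$\Lambda=1-\varepsilon+\frac\varepsilon2\cdot\frac{(1-\eta)^2}{\Lambda}+\frac{\varepsilon^2(1-\eta\sqrt\varepsilon)^2}{2(\Lambda-L)} .$$
The last term is $O(\varepsilon^{3/2})$. Therefore, uniformly on compact subsets of $(0,\infty)$,
$$\varepsilon^{-1}\ln\Lambda(\eta)\to\tfrac12(1-\eta)^2-1 .$$
This shows that $\eta_{\rm const}\to1+\sqrt2$.

Fix $M>1$ and $\delta\in(0,1)$. The part of $F$ below $\delta$ is negative. Uniformly over $u\in[1,M]$,
$$\frac{F(u)}\varepsilon\le\int_\delta^u\Big(-\frac1{2\eta}-1+\frac\eta2\Big)d\eta+o(1)\le-\frac12\ln\frac1\delta+\frac{M^2}4+o(1).$$
Taking $\delta=e^{-M^2}$ makes the right side negative for small $\varepsilon$. Since $F<0$ on $(0,1]$ as well, $\eta_{\exp}>M$. As $M$ was arbitrary, $\eta_{\exp}\to\infty$. ∎

## E Helper lemma

**Lemma E.1.** *Let $\mathcal E\subset(0,\infty)$ be finite. There is a set of horizons of natural density one on which, for every $b\in\mathcal E$ and $\delta\in(0,1)$,*
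$$\sum_{t:\,|\ln(\eta_t/b)|\le\delta}\ln|\ln(\eta_t/b)|\ge-4\ln T-2N\delta\ln(e/\delta).$$

**Proof.** We have $\ln(\eta_t/b)=\ln(\eta_0/b)-t/N$. Keep the horizons $T\ge3$ for which this has absolute value at least $T^{-2}$ for all $t\ge1$ and $b\in\mathcal E$.

If $b\ge\eta_0$, no horizon is lost. If $b<\eta_0$, a horizon is lost only when $N\ln(\eta_0/b)$ is within $1/T$ of an integer. As $T$ increases by one, this quantity increases by $(1+o(1))\ln(\eta_0/b)/\ln T$. Each large integer therefore accounts for at most one lost horizon, and only $O(M/\ln M)$ horizons up to $M$ are lost.

For a retained horizon, the points $\ln(\eta_t/b)$ have spacing $1/N$. The closest point on each side of zero contributes at least $-2\ln T$. The others contribute at least
$$2\sum_{1\le j\le\delta N}\ln(j/N)\ge2N\int_0^\delta\ln x\,dx=-2N\delta\ln(e/\delta).\qquad∎$$
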